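\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm d_{\mathrm{TV}}}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\osc}{osc}

\title{Locally Private Change-Point Detection\\ with One Privacy Budget per Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parametric change-point detection when each of $N$ users holds a time series of length $n$, the series share a change point, and each user protects the \emph{entire} series with $\eps$-local differential privacy, $\eps\le1$. For offline localization with $r$ rounds of interaction, we determine the number of users needed up to universal constants, for every pair of pre- and post-change distributions, every tolerance, every error probability up to $1/8$, and every $r$. For weak regular changes, the optimal localization error scales as $(N\eps^2)^{-(1-2^{-r})}$. Each round therefore improves the polynomial rate, and about $\log_2\log(N\eps^2)$ rounds are necessary and sufficient to match the rate obtained by giving every observation its own privacy budget. For changes in the frequency of rare events, interaction does not improve the rate. For online detection with $N\eps^2=n^{\gamma}$, we determine the optimal delay with its sharp constant, which is governed by the R\'enyi divergences of orders between one and two. In particular, a population of size $n^{o(1)}$ is no faster, to first order, than one unprotected series. All lower bounds allow users to be queried repeatedly and adaptively.
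\end{abstract}

\section{Introduction}
\subsection{Motivation}
Suppose that a health authority follows a cohort of volunteers, each of whom records a symptom indicator every day. On an unknown day a new exposure slightly raises the symptom rate for everyone. No single diary dates this event accurately, but the diaries together do. The authority would like to raise an alarm quickly and, afterwards, to establish when the exposure began. The volunteers do not trust it with their diaries.

Yadav, Cadir, Shkel and Gastpar~\cite{ycsg} studied parametric change-point detection (CPD) under local differential privacy (LDP) with a separate budget $\eps$ for each observation. They showed that the Chernoff information after privatization governs localization, and that a fixed binary mechanism attains the optimal order under high privacy. This model is appropriate when every observation belongs to a different person. When one data owner supplies all $n$ observations, it guarantees that owner only $n\eps$-LDP. We ask what can be achieved when $\eps$ must cover the whole series.

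\subsection{Related Work}
Private CPD was introduced in the central model by Cummings et al.~\cite{cummings}, and a multi-stream version appears in~\cite{zxz}. The locally private results of~\cite{by,lby,ycsg} renew the budget at each time step. Without privacy, pooling series to locate a common change point was analyzed by Bai~\cite{bai}. User-level LDP has been studied for identically distributed samples~\cite{als,kby}.

The closest work with a lifetime budget is that of Joseph, Roth, Ullman and Waggoner~\cite{jruw}; see also~\cite{efmrtt}. Their protocol tracks a mean that changes rarely. Up to logarithms, its accuracy is what one user can obtain from one epoch of data, however large the population is. Our online theorem determines when a large population helps to detect a change between known distributions.

Interaction changes the sample complexity of simple binary testing under LDP by at most a constant factor when $\eps\le1$~\cite{jmnr}. It does help in other problems~\cite{klnrs,brs,aclst}, and Joseph, Mao and Roth~\cite{jmr} separated $r$ from $r+1$ sequentially interactive rounds through pointer chasing. Exponents involving $2^{-r}$ also occur in batched bandits~\cite{prcs} and in the hypothesis selection algorithms of~\cite{gopi}. Zooming in on a change point in stages is used in adaptive design~\cite{lbm}. We credit individual proof ideas where they are used.

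\subsection{Our Contributions}
\noindent$\bullet$ \textbf{Offline CPD.} Let $\delta(L)$ be the total variation distance between $L$ samples from the pre-change law and $L$ samples from the post-change law. We show that the number of users needed to localize within $\alpha$, with error probability $\beta$ and $r$ rounds, is
\[
\Theta\Bigl(\frac{\log (n/(2\alpha+1))+\Lambda_r\log(1/\beta)}{\eps^2}\Bigr),
\qquad
\Lambda_r=\inf_{L_0\ge\dots\ge L_r=2\alpha+1}\ \max_j\Bigl(\frac{L_{j-1}}{L_j\,\delta(L_{j-1})}\Bigr)^2 .
\]
Here $L_0$ is the resolution available from one series (Definition~\ref{def:lambda}). The constants do not depend on any parameter, including the distributions and $r$ (Theorem~\ref{thm:main}).

\smallskip
\noindent$\bullet$ \textbf{The cost of limited interaction.} For regular changes, the formula gives a strict hierarchy of polynomial rates indexed by $r$. For rare-event changes the hierarchy collapses. Two pairs of distributions with the same Chernoff information can thus have different polynomial rates (Corollary~\ref{cor:rates}).

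\smallskip
\noindent$\bullet$ \textbf{Online CPD.} If $N\eps^2=n^{\gamma+o(1)}$ with $0<\gamma\le1$, the optimal detection delay is
\[
\Bigl(\ \sup_{1<s\le2}\frac{1-\frac{\gamma s}{2(s-1)}}{\mathrm D_s(P_1\|P_0)}+o(1)\Bigr)\log n ,
\]
where $\mathrm D_s$ is the R\'enyi divergence. A protocol without feedback attains it (Theorem~\ref{thm:online}).

\section{Background}
\subsection{Notations and Preliminaries}
Throughout, $P_0$ and $P_1$ are distinct, fully supported distributions on a finite alphabet $\X$, and $0<\eps\le1$, $0<\beta\le1/8$. The letters $c,C$ denote positive universal constants whose values may change. The symbols $\lesssim$ and $\asymp$ hide such constants. Logarithms are natural. We write
\[
\mathrm H^2=1-\sum_x\sqrt{P_0(x)P_1(x)},\qquad
\ell=\frac1{2\mathrm H^2},\qquad
\delta(L)=\TV\bigl(P_0^{\otimes\lfloor L\rfloor},P_1^{\otimes\lfloor L\rfloor}\bigr)\quad(L\ge1),
\]
and $\mathrm D_s(P_1\|P_0)=\frac1{s-1}\log\sum_xP_1(x)^sP_0(x)^{1-s}$. One unprotected series locates the change to within order $\ell$. Pooling is therefore most useful for weak changes, where $\ell$ is large.

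\subsection{Problem setting: a common change point}
For $k\in\K=\{2,\dots,n\}$, let $\mu_k=P_0^{\otimes(k-1)}\otimes P_1^{\otimes(n-k+1)}$, and let $\E_k$ denote expectation for one series with law $\mu_k$. Users $u=1,\dots,N$ hold independent series $x_u\in\X^n$ with law $\mu_{k^\star}$. The pair $(P_0,P_1)$ is known and $k^\star\in\K$ is unknown.

As in~\cite{ycsg}, an estimator $\widehat k$ is \emph{$(\alpha,\beta)$-accurate} if $|\widehat k-k^\star|>\alpha$ has probability at most $\beta$ for every $k^\star$. For an integer $\alpha\ge0$, put
\[
m=2\alpha+1,\qquad M_\alpha=1+\lfloor (n-2)/m\rfloor .
\]
We assume $m\le n-2$, since otherwise a constant estimator never errs.

\subsection{CPD with user-level Local Differential Privacy}
\begin{definition}[$r$-round $\eps$-LDP protocol]\label{def:protocol}
A public seed $y_0$ is drawn independently of the data. In round $j=1,\dots,r$, each user $u$ publishes a message $y_{u,j}$ with probability $W_{u,j}(y_{u,j}\mid x_u,y_{<j})$, independently of the other users. Here $y_{<j}$ consists of the seed and all messages of earlier rounds. Seeds and messages take countably many values. The protocol is \emph{$\eps$-LDP} if replacing one user's entire series changes the probability of any complete transcript by a factor of at most $e^\eps$.
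\end{definition}

This is the fully interactive model of~\cite{jmnr}. A user may speak in every round, and the budget need not be divided among the rounds. Private coins kept between rounds are covered by conditioning on the user's earlier messages. We write $\PP_\mu$ for the law of the transcript when all series have law $\mu$, and $\PP_k=\PP_{\mu_k}$. Let $N_r^\star(\alpha,\beta)$ be the least $N$ for which some $r$-round $\eps$-LDP protocol admits an $(\alpha,\beta)$-accurate estimator.

\section{Offline CPD: minimax lower bounds}
\subsection{An energy inequality}
Let $\bar P=(P_0+P_1)/2$ and $\xi=(P_0-P_1)/(P_0+P_1)$. For real $L>0$, define
\begin{equation}\label{eq:w}
w(L)=\max\bigl\{\E_{P_0}h-\E_{P_1}h:\ h:\X\to[-1,1],\ \E_{\bar P}h^2\le 1/L\bigr\}.
\end{equation}
The next lemma limits how fast the mean of a bounded statistic can vary with the change point, on average over a window of length $L$.

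\begin{lemma}[Energy inequality]\label{lem:energy}
Let $0<L\le\ell$, and let $a\le b$ be points of $\K$ with $b-a\le L$. For every $g:\X^n\to[0,1]$,
\[
\sum_{k=a}^{b-1}\bigl(\E_{k+1}g-\E_kg\bigr)^2\le 7L\,w(L)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:tv}
For $1\le L\le\ell$, we have $Lw(L)/28\le\delta(L)\le3Lw(L)$.
\end{lemma}

Both proofs are in Appendix~\ref{app:one}. The first is a Bessel-type argument, in the spirit of the information contraction bounds of~\cite{djw,aclst}. The additional difficulty is that each increment is taken at a different base measure, so the increments are not orthogonal.

\subsection{Finite sample minimax lower bounds}
\begin{definition}[Round complexity functional]\label{def:lambda}
If $m>\ell$, let $\Lambda_r=1$. Otherwise, let $L_0=\min(\ell,n-2)$ and
\[
\Lambda_r=\inf_{L_0\ge L_1\ge\dots\ge L_r=m}\ \max_{1\le j\le r}\Bigl(\frac{L_{j-1}}{L_j\,\delta(L_{j-1})}\Bigr)^2 ,
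\]
where $L_1,\dots,L_{r-1}$ are real. In both cases $\Lambda_r\ge1$.
\end{definition}

\begin{theorem}\label{thm:lower}
For every $r$-round $\eps$-LDP protocol with $N$ users and every, possibly randomized, estimator,
\[
\max_{k\in\K}\PP_k\bigl(|\widehat k-k|>\alpha\bigr)\ \ge\ \max\Bigl\{\frac14\,e^{-CN\eps^2/\Lambda_r},\ \ 1-\frac{2N\eps^2+\log2}{\log M_\alpha}\Bigr\}.
\]
\end{theorem}

\emph{Proof sketch.} The full proof is in Appendix~\ref{app:lower}. A fixed pair of hypotheses cannot give this bound, because a protocol could be tuned to that pair. Instead we draw random nested intervals and generate round $j$ as though the change point were at the left end of the $j$th interval. The mechanisms of round $j$ are then chosen without knowledge of where that interval lies in its parent. By Lemma~\ref{lem:energy}, they distinguish its points poorly. The resulting hybrid transcript is close to two hypotheses at distance $m$ in the last interval.

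\section{Offline CPD: finite sample guarantees}
\subsection{The phase mechanism}
Lemma~\ref{lem:energy} is attained, up to a constant and at every location of the window simultaneously, by a statistic with values on the unit circle.

\begin{definition}[Phase mechanism]\label{def:phase}
Let $h$ attain $w(L)$ in~\eqref{eq:w} and satisfy $h\xi\ge0$ pointwise. The \emph{phase statistic} of a window $[a,b]$ at scale $L$ is
\[
Z=\exp\Bigl(\frac{\ii}{2}\sum_{t=a}^{b-1}h(X_t)\Bigr).
\]
To \emph{report} a statistic $Z$ with $|Z|\le1$, half of a group of users each send a random sign with mean $\tanh(\eps/2)\operatorname{Re}Z$. The other half do the same with $\operatorname{Im}Z$.
\end{definition}

Each report is $\eps$-LDP. By independence, the argument of $\E_kZ$ is exactly affine in $k$, which leads to the following bound (Appendix~\ref{app:one}).

\begin{lemma}\label{lem:phase}
Let $1\le L\le\ell$, and let $a\le b$ be points of $\K$ with $b-a\le L$. For all integers $k,k'\in[a,b]$, the phase statistic satisfies $|\E_kZ-\E_{k'}Z|\ge w(L)\,|k-k'|/7$.
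\end{lemma}

\subsection{Private CPD with the phase mechanism}
Algorithm~\ref{alg} uses a fresh group of users in each round. Its scales, group sizes and first round are specified in Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Offline Phase-CPD $(P_0,P_1,\eps,\alpha,\beta,r)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{First round:} obtain an interval containing $k^\star$. For long series, each user computes an estimate $K$ of $k^\star$ and reports either a coarse cell containing $K$ or the statistic $e^{\ii K/(128\ell)}$.
\FOR{each later round}
\STATE A fresh group reports the phase statistic $Z$ of the current interval.
\STATE Shrink the interval to the span of those $k$ for which $\E_kZ$ is close to the estimated mean.
\ENDFOR
\STATE \textbf{Output:} the midpoint of the final interval, rounded to an integer.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
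Algorithm~\ref{alg} is $\eps$-LDP, uses at most $r$ rounds, and queries each user once. It is $(\alpha,\beta)$-accurate if $N\ge C\eps^{-2}\bigl(\log M_\alpha+\Lambda_r\log(1/\beta)\bigr)$.
\end{theorem}

The two bounds match, which gives our main result.

\begin{theorem}\label{thm:main}
For all $P_0,P_1,n,\alpha,\beta,\eps$ as above and all $r\ge1$,
\[
N_r^\star(\alpha,\beta)\ \asymp\ \frac{\log M_\alpha+\Lambda_r\log(1/\beta)}{\eps^2}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Since $\beta\le1/8$, the first term of Theorem~\ref{thm:lower} forces $N\eps^2\gtrsim\Lambda_r\log(1/\beta)$, and in particular $N\eps^2\gtrsim1$. The second term then gives $\log M_\alpha\lesssim 2N\eps^2+\log2\lesssim N\eps^2$.
\end{proof}

\subsection{The cost of limited interaction}
\begin{corollary}\label{cor:rates}
Let $m\le\ell\le n-2$.
\begin{enumerate}
\item[(a)] \emph{All changes.} We have $\delta(m)^{-2}\lesssim\Lambda_r\lesssim(\ell/m)^{2^{1-r}}\delta(m)^{-2}$.
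\item[(b)] \emph{Regular changes.} If $\TV(P_0,P_1)\ge\kappa\mathrm H$, then $\Lambda_r\asymp_\kappa(\ell/m)^{2^r/(2^r-1)}$.
\item[(c)] \emph{Rare-event changes.} If $\TV(P_0,P_1)\le\kappa\mathrm H^2$, then $\Lambda_r\asymp_\kappa(\ell/m)^2$ for every $r$.
\end{enumerate}
Here $\asymp_\kappa$ hides constants that depend only on $\kappa$.
\end{corollary}

The proof is in Appendix~\ref{app:one}. Case (b) includes $\mathrm{Ber}(1/2)$ against $\mathrm{Ber}(1/2+p)$, and case (c) includes $\mathrm{Ber}(p)$ against $\mathrm{Ber}(2p)$.

Consider case (b) with $\beta=1/8$ and $N\eps^2\ge C\log n$. The best achievable tolerance satisfies
\[
2\alpha+1\ \asymp_\kappa\ \max\bigl\{1,\ \ell\,(N\eps^2)^{-(1-2^{-r})}\bigr\}.
\]
The exponents for $r=1,2,3,\dots$ are $\frac12,\frac34,\frac78,\dots$. If $\log n\le\ell/m$, restricting to $r$ rounds multiplies the number of users needed by a factor of order $(\ell/m)^{1/(2^r-1)}$. This factor is bounded exactly when $r\ge\log_2\log(\ell/m)-O(1)$.

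For comparison, suppose that the binary mechanism of~\cite{ycsg} is applied to every observation with a fresh budget. The reports carry Chernoff information of order $N\eps^2/\ell$ per time step, which gives tolerance of order $\ell/(N\eps^2)$. With enough rounds, Algorithm~\ref{alg} attains the same order while spending $\eps$ per user instead of $n\eps$.

\section{Online CPD: the optimal delay}
In an \emph{online} protocol, any finite number of rounds may take place at each time $t\le n$, but they may use only the first $t$ entries of each series. The complete transcript must be $\eps$-LDP. The alarm time $T$ is a stopping time of the transcript. The protocol has \emph{delay} $d$ if
\[
\PP_k(k\le T<k+d)\ge1-\beta\qquad\text{for all }2\le k\le n-d+1 .
\]
Let $d^\star$ be the least delay achievable with $N$ users.

\begin{theorem}\label{thm:online}
(a) If an online $\eps$-LDP protocol has delay $d\le n/4$, then for every $s\in(1,2]$,
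\[
N\eps^2\ \ge\ c\,\Bigl(\frac nd\,e^{-d\,\mathrm D_s(P_1\|P_0)}\Bigr)^{2(s-1)/s}.
\]
(b) Fix $P_0,P_1,\beta$ and $\gamma\in(0,1]$. If $n\to\infty$ and $N\eps^2=n^{\gamma+o(1)}$, then
\[
\frac{d^\star}{\log n}\ \longrightarrow\ \rho(\gamma):=\sup_{1<s\le2}\ \frac{1-\frac{\gamma s}{2(s-1)}}{\mathrm D_s(P_1\|P_0)} .
\]
The limit is attained by protocols in which users never read the transcript.
\end{theorem}

\emph{Proof sketch.} The full proof is in Appendix~\ref{app:online}. Before the change, nothing indicates which window will matter, so a user's budget is shared among about $n/d$ windows. An $L^s$ inequality bounds the total sensitivity to these windows. For the upper bound, users watch in shifts, and each sends at most one noisy alert. A minimax argument shows that the best alert rule meets the lower bound.

\smallskip
If $N\eps^2=n^{o(1)}$, letting $s\downarrow1$ in (a) gives $d^\star\ge(1-o(1))\log n/\KL(P_1\|P_0)$. This is the classical delay for one unprotected series~\cite{lai}. Taking $s=2$ shows that bounded delay requires $N\eps^2$ to grow linearly in $n$, whereas Theorem~\ref{thm:main} requires only logarithmic growth for offline localization. The optimization defining $\rho$ has the same form as the one behind the detection boundary for sparse mixtures~\cite{ingster,dj,cw}.

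\section{Conclusion}
We characterized parametric CPD when one local privacy budget covers a whole time series. Offline, the number of users is determined up to universal constants by the total variation profile $\delta(\cdot)$ and the number of rounds. Online, the first-order delay is determined by R\'enyi divergences, and interaction does not reduce it. Our results assume known distributions and $\eps\le1$. Removing either assumption remains open.

\appendix

\section{Statistics of a Single Series}\label{app:one}
We have $P_0=(1+\xi)\bar P$, $P_1=(1-\xi)\bar P$, $|\xi|\le1$ and $\E_{\bar P}\xi=0$. The objective in~\eqref{eq:w} equals $2\E_{\bar P}[\xi h]$. Replacing $h$ by $|h|\operatorname{sgn}\xi$ shows that a maximizer with $h\xi\ge0$ exists.

Let $v=\E_{\bar P}\xi^2$. Since $\mathrm H^2=\E_{\bar P}[1-\sqrt{1-\xi^2}]\in[v/2,v]$, we have
\begin{equation}\label{eq:v}
1/2\le v\ell\le1 .
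\end{equation}
Rescaling $h$ and applying Cauchy--Schwarz give, respectively,
\begin{equation}\label{eq:wprop}
w(L')\le w(L)\le\sqrt{L'/L}\;w(L')\quad(L\le L'),
\qquad
0<w(L)\le\frac{2}{\sqrt{\ell L}} .
\end{equation}
In particular, $w$ is continuous.

\subsection{Proof of Lemma~\ref{lem:energy} (Energy inequality)}
The coordinates outside $\{a,\dots,b-1\}$ have the same law under all of $\mu_a,\dots,\mu_b$. After integrating them out, we may assume that $g$ depends only on $X_a,\dots,X_{b-1}$. In this proof, $\E$ denotes expectation when these variables are i.i.d.\ with law $\bar P$. For $a\le k<b$, define
\[
\pi_k=\prod_{a\le t<k}(1+\xi(X_t))\prod_{k<t<b}(1-\xi(X_t)),
\qquad
h_k(x)=\E[g\pi_k\mid X_k=x]-\E[g\pi_k].
\]
The variable $\pi_k$ is a probability density that does not involve $X_k$. Hence $|h_k|\le1$ and $\E_{\bar P}h_k=0$. Writing $\sigma_k^2=\E_{\bar P}h_k^2$, we have
\[
\E_{k+1}g-\E_kg=2\E_{\bar P}[\xi h_k],\qquad \sigma_k^2=\E[g\,\pi_kh_k(X_k)].
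\]

\emph{(a) Bounding $S=\sum_k\sigma_k^2$.} Let $G=\sum_k\pi_kh_k(X_k)$. Then $S=\E[gG]\le(\E G^2)^{1/2}$. By~\eqref{eq:v}, $(1+v)^{b-a}\le e$, so the $k$th diagonal term of $\E G^2$ is at most $e\sigma_k^2$. For $k<l$, independence gives
\[
\E[\pi_kh_k(X_k)\,\pi_lh_l(X_l)]
=-(1+v)^{(k-a)+(b-1-l)}(1-v)^{l-k-1}\,\E_{\bar P}[\xi h_k]\,\E_{\bar P}[\xi h_l].
\]
This has absolute value at most $ev\sigma_k\sigma_l$. Therefore
\[
S^2\le\E G^2\le eS+ev\Bigl(\sum_k\sigma_k\Bigr)^2\le e(1+vL)S\le 2eS,
\]
and so $S\le6$.

\emph{(b) Bounding the increments.} The functions $\pm h_k/\max(1,\sigma_k\sqrt L)$ are feasible in~\eqref{eq:w}. Thus $(\E_{k+1}g-\E_kg)^2\le w(L)^2(1+L\sigma_k^2)$. Summing over at most $L$ indices gives $7Lw(L)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:phase} (Slope of the phase statistic)}
If two complex numbers have modulus at least $3/4$ and the angle between them is $\vartheta\in[0,\pi]$, then
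\begin{equation}\label{eq:chord}
|z-z'|\ge2\sqrt{|z||z'|}\,\sin(\vartheta/2)\ge\frac{3\vartheta}{2\pi}.
\end{equation}
Write $w=w(L)$ and $\theta=h/2$. Then $|\theta|\le1/2$, $\E_{\bar P}\theta^2\le1/(4L)$ and $\E_{\bar P}|\xi\theta|=\E_{\bar P}[\xi\theta]=w/4$. Let
\[
A=\E_{\bar P}e^{\ii\theta},\quad B=\E_{\bar P}[\xi(e^{\ii\theta}-1)],\quad
\varphi_0=\E_{P_0}e^{\ii\theta}=A+B,\quad\varphi_1=\E_{P_1}e^{\ii\theta}=A-B .
\]
Both $\varphi_0$ and $\varphi_1$ have argument in $[-1/2,1/2]$. Since $P_0,P_1\le2\bar P$ and $\cos\theta\ge1-\theta^2/2$, both have modulus in $[1-1/(4L),1]$. Put $\psi=\arg\varphi_0-\arg\varphi_1$.

Using $\xi\theta\ge0$, we obtain
\[
\operatorname{Im}B\ge2\sin(\tfrac12)\,\tfrac w4,\qquad|\operatorname{Re}B|\le\tfrac14\cdot\tfrac w4,\qquad\operatorname{Re}A\ge\cos\tfrac12,\qquad|\operatorname{Im}A|\le\tfrac12 .
\]
Hence $\operatorname{Im}(\varphi_0\overline{\varphi_1})=2\operatorname{Im}(B\overline A)\ge\frac w2(\sin1-\frac18)\ge w/3$, which implies $\psi\ge w/3$. In the other direction, $|\varphi_0-\varphi_1|=2|B|\le w/2$. By~\eqref{eq:chord} and~\eqref{eq:wprop}, this gives $\psi\le\pi w/3\le\pi/L$.

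For $k\in[a,b]$, we have $\E_kZ=\varphi_0^{k-a}\varphi_1^{b-k}$, whose modulus is at least $(1-1/(4L))^L\ge3/4$. The angle between $\E_kZ$ and $\E_{k'}Z$ is $\psi|k-k'|\le\pi$. By~\eqref{eq:chord}, their distance is at least $w|k-k'|/(2\pi)$. \qed

\subsection{Proof of Lemma~\ref{lem:tv}}
The claim does not involve $n$, so we may take a window with $b-a=\lfloor L\rfloor$. Then $\TV(\mu_a,\mu_b)=\delta(L)$. Applying Lemma~\ref{lem:energy} and Cauchy--Schwarz to the indicator of an optimal test gives $\delta(L)\le\sqrt7Lw(L)$. Lemma~\ref{lem:phase} gives $2\delta(L)\ge|\E_aZ-\E_bZ|\ge Lw(L)/14$. \qed

\subsection{Balanced scales}
\begin{lemma}\label{lem:chain}
Let $m\le\ell$. There exist $\tau>0$ and $L_0\ge L_1\ge\dots\ge L_r=m$, with $L_0=\min(\ell,n-2)$, such that
\[
L_j\,w(L_{j-1})=\tau\quad(1\le j\le r),\qquad\tau^{-2}\asymp\Lambda_r .
\]
The ratios $q_j=L_{j-1}/L_j$ satisfy $1\le q_{j+1}\le\sqrt{q_j}$.
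\end{lemma}
\begin{proof}
For $0<\tau\le L_0w(L_0)$, define $L_j=\tau/w(L_{j-1})$ recursively. We have $L_1\le L_0$ and $1/w$ is nondecreasing, so the sequence is nonincreasing. The value $L_r$ is continuous in $\tau$. It equals $L_0\ge m$ at $\tau=L_0w(L_0)$, and $L_r\le L_1\to0$ as $\tau\to0$. Hence some $\tau$ gives $L_r=m$.

Suppose that another chain from $L_0$ to $m$ satisfied $L_j'w(L_{j-1}')>\tau$ for all $j$. Induction would give $L_j'>L_j$ for all $j\ge1$, which is false at $j=r$. Thus $\tau$ is the maximum over chains of $\min_jL_j'w(L_{j-1}')$. Lemma~\ref{lem:tv} now gives $\tau^{-2}\asymp\Lambda_r$. Finally, $q_{j+1}=w(L_j)/w(L_{j-1})\le\sqrt{q_j}$ by~\eqref{eq:wprop}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}
We use the chain of Lemma~\ref{lem:chain}, for which $\tau=mw(L_{r-1})$. Note that $w(1)=2\TV(P_0,P_1)$.

(a) By~\eqref{eq:wprop}, $mw(m)/\sqrt{q_r}\le\tau\le mw(m)$. Moreover, $q_r\le q_1^{2^{1-r}}\le(\ell/m)^{2^{1-r}}$, and $mw(m)\asymp\delta(m)$.

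(b) By~\eqref{eq:wprop}, $w(1)/\sqrt L\le w(L)\le2/\sqrt{\ell L}$ for $L\ge1$. So $\delta(L)\asymp_\kappa\sqrt{L/\ell}$ on $[1,\ell]$. For an arbitrary chain, put $z_j=\log(\ell/L_j)$. The $j$th term in Definition~\ref{def:lambda} is then of order $\exp(2z_j-z_{j-1})$. If $2z_j-z_{j-1}\le z$ for all $j$, then $z_r\le(1-2^{-r})z$, and equality holds for $z_j=(1-2^{-j})z$. The optimal $z$ is therefore $\log(\ell/m)/(1-2^{-r})$.

(c) The choice $h=\xi$ gives $w(\ell)\ge2v\ge1/\ell$, while $w(1)\le\kappa/\ell$. Thus $\tau\asymp_\kappa m/\ell$. \qed

\section{Proof of Theorem~\ref{thm:lower} (Minimax lower bound)}\label{app:lower}
\subsection{Divergence between transcripts}
Call $f:\X^n\to(0,\infty)$ \emph{$\eps$-flat} if $\max f\le e^\eps\min f$. Such a function is proportional to $1+(e^\eps-1)g$ for some $g$ with values in $[0,1]$. Hence, for any laws $\mu,\nu$ of a series,
\begin{equation}\label{eq:flat}
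|\log\E_\mu f-\log\E_\nu f|\le\min\bigl\{\eps,\ 2\eps|\E_\mu g-\E_\nu g|\bigr\}.
\end{equation}
Given the data, a transcript prefix $y_{\le j}$ has probability
\[
\Pr(y_0)\prod_uf_{u,j}(x_u),\qquad f_{u,j}(x)=\prod_{i=1}^jW_{u,i}(y_{u,i}\mid x,y_{<i}).
\]
Prefixes inherit the privacy guarantee by summation. So a prefix that is possible for one dataset is possible for all, and each of its factors $f_{u,j}$ is $\eps$-flat. We consider only such prefixes. Note that $f_{u,j}$ is determined by $y_{<j}$ and $y_{u,j}$. This factorization is standard for interactive protocols, and the next lemma is a conditional form of the two-point bounds in~\cite{jmnr}.

\begin{lemma}\label{lem:kl}
Fix $0\le i<j$, a prefix $y_{\le i}$, and laws $\mu,\nu$ of a series. Let
\[
\Delta_u=\log\frac{\E_\mu f_{u,j}}{\E_\nu f_{u,j}}-\log\frac{\E_\mu f_{u,i}}{\E_\nu f_{u,i}} .
\]
Then the conditional laws of $y_{\le j}$ satisfy
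\[
\KL\bigl(\PP_\mu(\cdot\mid y_{\le i})\,\|\,\PP_\nu(\cdot\mid y_{\le i})\bigr)\le2\sum_u\E_{\PP_\mu}[\Delta_u^2\mid y_{\le i}].
\]
\end{lemma}
\begin{proof}
The conditional log-likelihood ratio is $\sum_u\Delta_u$. Multiplying $\PP_\mu(\cdot\mid y_{\le i})$ by $e^{-\Delta_u}$ gives the conditional law of the transcript when user $u$ has law $\nu$ and all others have law $\mu$. Thus $e^{-\Delta_u}$ has conditional mean one, and $\Delta_u$ has the same conditional mean as $e^{-\Delta_u}-1+\Delta_u$. Since $|\Delta_u|\le2$, the latter is at most $2\Delta_u^2$.
\end{proof}

Taking $i=0$ and $j=r$ and using~\eqref{eq:flat}, we get $\KL(\PP_k\|\PP_{k'})\le2N\eps^2$ for all $k,k'$. Fano's inequality for the $M_\alpha$ points $2,2+m,2+2m,\dots$ gives the second term of the theorem.

\subsection{Reduction to a hybrid transcript}
For the first term, it suffices to find $k,k+m\in\K$ and a law $R$ on transcripts with
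\begin{equation}\label{eq:goal}
\Gamma:=\KL(R\|\PP_k)+\KL(R\|\PP_{k+m})\le CN\eps^2/\Lambda_r .
\end{equation}
Indeed, Jensen's inequality under $R$ gives $\sum_y\sqrt{\PP_k(y)\PP_{k+m}(y)}\ge e^{-\Gamma/2}$. Cauchy--Schwarz then gives $\sum_y\min(\PP_k(y),\PP_{k+m}(y))\ge e^{-\Gamma}/2$. No estimate lies within $\alpha$ of both points, so one of the two error probabilities is at least $e^{-\Gamma}/4$.

If $m>\ell$, then~\eqref{eq:goal} holds with $k=2$ and $R=\PP_2$. From now on let $m\le\ell$, and take $\tau,L_j,q_j$ from Lemma~\ref{lem:chain}.

\medskip\noindent
\emph{Step 1: Scales.} The ratios $q_j$ are nonincreasing, so the indices with $q_j>8$ are $1,\dots,J$ for some $0\le J\le r$. Put $a_j=4^{j-J}L_j$ for $0\le j\le J$. Then $a_0\le L_0$, $a_J\ge m$, and $a_j\le a_{j-1}/2$. By~\eqref{eq:wprop},
\begin{equation}\label{eq:geom}
a_j\,w(a_{j-1})\le4^{j-J}L_j\cdot2^{J-j+1}w(L_{j-1})=2^{j-J+1}\tau\qquad(1\le j\le J).
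\end{equation}
If $J<r$, then $q_r\le8$, and hence
\begin{equation}\label{eq:tail}
m\,w(m)\le\sqrt8\,m\,w(L_{r-1})=\sqrt8\,\tau .
\end{equation}

\medskip\noindent
\emph{Step 2: Random intervals.} Let $U_1,\dots,U_J$ be independent, with $U_j$ uniform on $\{0,\dots,\lfloor a_{j-1}/2\rfloor\}$. Put $k_0=2$, $k_j=k_{j-1}+U_j$, and $I_j=[k_j,k_j+a_j]\cap\mathbb Z$. Then
\[
\K\supseteq I_0\supseteq\dots\supseteq I_J\supseteq\{k_J,k_J+m\}.
\]
For an $\eps$-flat $f$, let $\osc_j(f)$ be the maximum minus the minimum of $\log\E_kf$ over $k\in I_j$. By Cauchy--Schwarz,
\[
\osc_j(f)^2\le a_j\sum_{k:\,\{k,k+1\}\subseteq I_j}(\log\E_{k+1}f-\log\E_kf)^2 .
\]
Given $U_{<j}$, each pair $\{k,k+1\}\subseteq I_{j-1}$ lies in $I_j$ with probability at most $2a_j/a_{j-1}$. Apply~\eqref{eq:flat}, Lemma~\ref{lem:energy} on $I_{j-1}$, and~\eqref{eq:geom}. For every $\eps$-flat $f$ chosen independently of $U_j$, we obtain
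\begin{equation}\label{eq:osc}
\E_{U_j}\osc_j(f)^2\le\frac{2a_j^2}{a_{j-1}}\cdot28\eps^2a_{j-1}w(a_{j-1})^2\le224\cdot4^{j-J}\eps^2\tau^2 .
\end{equation}

\medskip\noindent
\emph{Step 3: The hybrid law.} Given $U=(U_1,\dots,U_J)$, define $R$ as follows. Draw the seed as in the protocol. For $j\le J$, draw round $j$ from $\PP_{k_j}(\cdot\mid y_{<j})$. Draw all remaining rounds from $\PP_{k_J}(\cdot\mid y_{\le J})$. Under this construction, $U_j$ is independent of $(U_{<j},y_{<j})$.

Let $k\in\{k_J,k_J+m\}$. By the chain rule, $\KL(R\|\PP_k)$ is the expectation under $R$ of a sum of conditional divergences. There is one for each round $j\le J$ and one for all the remaining rounds together.

\medskip\noindent
\emph{Step 4: Rounds $j\le J$.} Apply Lemma~\ref{lem:kl} with $i=j-1$, $\mu=\mu_{k_j}$ and $\nu=\mu_k$. Since $k_j,k\in I_j$, we have $|\Delta_u|\le\osc_j(f_{u,j})+\osc_j(f_{u,j-1})$. Given $y_{<j}$, the message $y_{u,j}$ has probability
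\[
\frac{\E_{k_j}f_{u,j}}{\E_{k_j}f_{u,j-1}}\le e^{2}\,p_u(y_{u,j}),\qquad\text{where}\quad p_u(y_{u,j}):=\frac{\E_{2}f_{u,j}}{\E_{2}f_{u,j-1}} .
\]
Here $p_u$ is the conditional law of the message under $\PP_2$. The conditional divergence of round $j$ is therefore at most
\[
4e^2\sum_u\sum_{y_{u,j}}p_u(y_{u,j})\bigl[\osc_j(f_{u,j})^2+\osc_j(f_{u,j-1})^2\bigr].
\]
This bound does not involve $U_{j+1},\dots,U_J$. For fixed $(U_{<j},y_{<j})$, the weights $p_u$ and the functions in the sum do not depend on $U_j$. By~\eqref{eq:osc}, its expectation is at most $C4^{j-J}N\eps^2\tau^2$. The sum over $j\le J$ is at most $CN\eps^2\tau^2$.

\medskip\noindent
\emph{Step 5: The remaining rounds.} Suppose that $J<r$. Their contribution is zero for $k=k_J$. For $k=k_J+m$, apply Lemma~\ref{lem:kl} with $i=J$ and $j=r$. By~\eqref{eq:flat}, Lemma~\ref{lem:tv} and~\eqref{eq:tail},
\[
|\Delta_u|\le4\eps\,\delta(m)\le12\eps\,mw(m)\le C\eps\tau .
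\]
These rounds therefore contribute at most $CN\eps^2\tau^2$, however many there are.

The expectation over $U$ of $\KL(R\|\PP_{k_J})+\KL(R\|\PP_{k_J+m})$ is thus at most $CN\eps^2\tau^2$. Since $\tau^{-2}\asymp\Lambda_r$, some value of $U$ satisfies~\eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:upper} (Guarantees for Phase-CPD)}\label{app:upper}
Every user sends a single $\eps$-LDP message, so the protocol is $\eps$-LDP. If a step returns an empty set, the algorithm continues with an arbitrary single point.

\subsection{One refinement}\label{app:refine}
Let $|Z|\le1$, $\eta\le1$ and $\beta'\le1/2$. By Hoeffding's inequality, $C\eps^{-2}\eta^{-2}\log(1/\beta')$ reports estimate $\E_{k^\star}Z$ with error less than $\eta$, with probability at least $1-\beta'$.

Suppose that $k^\star$ lies in an interval on which $Z$ has \emph{slope} $\sigma$, meaning that $|\E_kZ-\E_{k'}Z|\ge\sigma|k-k'|$. Given a target $L'$ with $\sigma L'\le2$, take $\eta=\sigma L'/2$. Retain those $k$ in the interval for which $\E_kZ$ is at distance less than $\eta$ from the estimate. The retained set has diameter less than $L'$, and it contains $k^\star$ with probability at least $1-\beta'$. The number of users is at most
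\begin{equation}\label{eq:cost}
C(\eps\sigma L')^{-2}\log(1/\beta').
\end{equation}

\subsection{The first round}
We combine a coarse histogram with a periodic statistic, a device also used for one-round Gaussian mean estimation in~\cite{jkmw}.

Each user extends the series to all integer times, using private samples from $P_0$ on the left and from $P_1$ on the right. Define $S(0)=0$ and $S(t+1)-S(t)=\xi(X_t)$ for $t\in\mathbb Z$. Since $\E_{P_0}\xi=v=-\E_{P_1}\xi$, the walk $S$ tends to $-\infty$ in both directions. Let $K$ be its smallest maximizer. The law of $K-k^\star$ does not depend on $k^\star$.

The inequality $e^z\le1+z+z^2$ for $|z|\le1$ shows that $\E_{P_0}e^{-\xi/4}$ and $\E_{P_1}e^{\xi/4}$ are both at most $1-v/4+2v/16\le e^{-v/8}$. As in~\cite{ycsg}, we apply the maximal inequality to the resulting exponential supermartingale on each side of $k^\star$. With~\eqref{eq:v}, this gives
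\begin{equation}\label{eq:pilot}
\Pr(|K-k^\star|\ge t)\le2e^{-t/(16\ell)}\quad(t>0),\qquad\E|K-k^\star|\le32\ell .
\end{equation}

\emph{Coarse part.} Let $D=\max(64\ell,\alpha/2)$, so that $D\ge m/8$. Partition $\K$ into its nonempty intersections with the intervals $[iD,(i+1)D)$. There are at most $CM_\alpha$ such cells. Each user in a first group clips $K$ to $[2,n]$ and forms the indicator vector of its cell. The user releases every coordinate by binary randomized response with parameter $\eps/2$, which is $\eps$-LDP~\cite{rappor}. With $C\eps^{-2}\log(M_\alpha/\beta')$ users, all cell probabilities are estimated with error less than $1/8$, with probability at least $1-\beta'$.

At most three cells meet $(k^\star-D,k^\star+D)$, and by~\eqref{eq:pilot} they have total probability at least $15/16$. One of them has probability at least $5/16$, while every cell outside these has probability at most $1/16$. The cell with the largest estimate therefore meets $(k^\star-D,k^\star+D)$. Any point $\widetilde k$ of it satisfies $|\widetilde k-k^\star|<2D$.

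If $\alpha\ge128\ell$, then $2D=\alpha$, and returning $\widetilde k$ proves the theorem. Otherwise, $|\widetilde k-k^\star|<128\ell$.

\emph{Fine part.} A second group reports $Z=e^{\ii K/(128\ell)}$, using the unclipped $K$. This statistic does not depend on $\widetilde k$, so it is collected in the same round. We have $\E_kZ=\chi e^{\ii k/(128\ell)}$ for a constant $\chi$ determined by $(P_0,P_1)$, and~\eqref{eq:pilot} gives $|\chi-1|\le1/4$. On the interval of radius $128\ell$ around $\widetilde k$, all angles between these means are at most $2$. By~\eqref{eq:chord} and~\eqref{eq:wprop}, $Z$ has slope
\[
\frac1{300\ell}\ge\frac{w(\ell)}{600}
\]
on that interval, so Section~\ref{app:refine} applies. If $m>\ell$, the target $L'=\ell$ gives an interval of diameter less than $m$ using $C\eps^{-2}\log(M_\alpha/\beta)$ users in total.

\subsection{The schedule}
Let $m\le\ell$, and take $\tau$ and $L_j$ from Lemma~\ref{lem:chain}. Let $j_0$ be the least $j\ge1$ with $4^{r-j}L_j\le L_0$. It exists because $j=r$ qualifies. We run only the rounds indexed by $j_0,\dots,r$, with scales
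\[
b_{j_0-1}=L_0,\qquad b_j=4^{r-j}L_j\quad(j_0\le j\le r).
\]
These scales are nonincreasing and lie in $[m,\ell]$. Round $j$ has target $b_j$ and failure probability $\beta_j=2^{-(r-j+1)}\beta$, so the total failure probability is at most $\beta$.

If $L_0=n-2$, round $j_0$ uses the phase statistic of $[2,n]$ at scale $L_0$. Otherwise $L_0=\ell$, and round $j_0$ is the first round described above, with failure probability $\beta_{j_0}/2$ for each part. Every later round $j$ uses the phase statistic of the current interval at scale $b_{j-1}$. By Lemma~\ref{lem:phase}, each round $j$ has slope at least $\sigma_j=w(b_{j-1})/600$, and $\sigma_jb_j\le2$ by~\eqref{eq:wprop}.

For every $j\ge j_0$, we have $b_{j-1}\le4^{r-j+1}L_{j-1}$. Hence~\eqref{eq:wprop} gives
\[
b_j\,w(b_{j-1})\ge4^{r-j}L_j\cdot2^{-(r-j+1)}w(L_{j-1})=2^{r-j-1}\tau .
\]
By~\eqref{eq:cost}, the total number of users is at most
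\[
\frac{C}{\eps^2}\Bigl(\log M_\alpha+\sum_{j=j_0}^r\frac{\log(1/\beta_j)}{(b_jw(b_{j-1}))^{2}}\Bigr)
\le\frac{C}{\eps^2}\Bigl(\log M_\alpha+\frac1{\tau^{2}}\sum_{i\ge0}\frac{\log(1/\beta)+i+1}{4^{i}}\Bigr).
\]
The term $\log(1/\beta_{j_0})$ from the coarse part is included in the first sum, because $b_{j_0}w(b_{j_0-1})\le2$. The right-hand side is at most $C\eps^{-2}(\log M_\alpha+\Lambda_r\log(1/\beta))$.

In all remaining cases, the final integer interval has diameter less than $m$, hence at most $2\alpha$. Its rounded midpoint is within $\alpha$ of each of its points. \qed

\section{Proof of Theorem~\ref{thm:online} (Optimal online delay)}\label{app:online}
We write $\mathrm D_s=\mathrm D_s(P_1\|P_0)$.

\subsection{The lower bound}
Let $B=\lfloor(n-1)/d\rfloor-1\ge n/(2d)$ and $k_j=2+(j-1)d$ for $1\le j\le B+1$. Each $k_j$ is at most $n-d+1$. Let $\mu=P_0^{\otimes n}$. For $j\le B$, let $\nu_j$ be the product law with $P_1$ at times $k_j,\dots,k_{j+1}-1$ and $P_0$ at all other times.

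The probability of the event $\{T<k_{j+1}\}$ depends only on the law of the data before time $k_{j+1}$. On these times, $\nu_j$ agrees with $\mu_{k_j}$, and $\mu$ agrees with $\mu_{k_{j+1}}$. So the event has probability at least $1-\beta$ under $\PP_{\nu_j}$ and at most $\beta$ under $\PP_\mu$. By Pinsker's inequality, $\KL(\PP_\mu\|\PP_{\nu_j})\ge1$.

Let $V_j=d\nu_j/d\mu$. Apply Lemma~\ref{lem:kl} to the complete transcript, sum over $j$, and use~\eqref{eq:flat}. All expectations are taken under the same law $\PP_\mu$, so
\begin{equation}\label{eq:sumkl}
B\le8N\eps^2\sup_{g:\X^n\to[0,1]}\ \sum_{j=1}^B\bigl(\E_\mu[g(V_j-1)]\bigr)^2 .
\end{equation}
Under $\mu$, the variables $V_j-1$ are i.i.d.\ and centered, with $\|V_j-1\|_s\le2\|V_j\|_s=2e^{d(s-1)\mathrm D_s/s}$. The von Bahr--Esseen inequality~\cite{vbe} states that $\E|\sum_jY_j|^s\le2\sum_j\E|Y_j|^s$ for independent centered variables and $1\le s\le2$. A Euclidean unit vector $(z_j)$ satisfies $\sum_j|z_j|^s\le B^{1-s/2}$. Therefore
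\[
\sum_jz_j\,\E_\mu[g(V_j-1)]\le\Bigl\|\sum_jz_j(V_j-1)\Bigr\|_s\le4B^{1/s-1/2}e^{d(s-1)\mathrm D_s/s}.
\]
Maximizing over $(z_j)$ and substituting in~\eqref{eq:sumkl} gives $128N\eps^2\ge(Be^{-d\mathrm D_s})^{2(s-1)/s}$. This proves (a).

Along any subsequence with $d^\star=O(\log n)$, taking logarithms in (a) gives
\[
\frac{d^\star\,\mathrm D_s}{\log n}\ge1-\frac{\gamma s}{2(s-1)}-o(1)
\]
for each fixed $s$. Hence $\liminf d^\star/\log n\ge\rho(\gamma)$.

\subsection{A protocol with one alert per user}
Let $\mathcal G\subseteq\X^d$ be nonempty, and let $p_0=P_0^{\otimes d}(\mathcal G)$ and $p_1=P_1^{\otimes d}(\mathcal G)$. Assume that $p_0\le p_1/(8d)$. Divide time into consecutive shifts of length $\lfloor1/(2p_0)\rfloor$, the last possibly shorter. There are at most $1+4np_0$ shifts. Assign a separate group of users to each.

A user's \emph{alert time} is the first $t\ge d$ in the user's shift, if there is one, at which the latest $d$ observations lie in $\mathcal G$. At each time $t$ of the shift, the user releases the indicator that $t$ is the alert time, by randomized response with parameter $\eps/2$. The indicator sequences of any two series differ in at most two positions. The protocol is therefore online and $\eps$-LDP, and it uses no feedback.

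Let the change point be $k\le n-d+1$. At each $t<k$, the alert probability is at most $p_0\le p_1/(8d)$. Now consider a user whose shift contains $k+d-1$. With probability at least $1/2$, this user has no alert before $k$. Independently, the observations at times $k,\dots,k+d-1$ lie in $\mathcal G$ with probability $p_1$. So some time in $[k,k+d-1]$ has alert probability at least $p_1/(2d)$.

The analyst raises the alarm when the debiased alert frequency first exceeds $p_1/(4d)$. This achieves delay $d$ whenever all $n$ frequencies have error less than $p_1/(8d)$. By Hoeffding's inequality and a union bound, it suffices that
\begin{equation}\label{eq:onlinecost}
N\eps^2\ge C\,\frac{1+np_0}{p_1^2}\;d^2\log\frac n\beta .
\end{equation}

\subsection{Choice of the alert set}
Fix $\rho'>\rho(\gamma)$, noting that $\rho(\gamma)\ge(1-\gamma)/\mathrm D_2\ge0$. Let $d=\lceil\rho'\log n\rceil$. For a distribution $Q$ on $\X$ and $\lambda\in[0,1]$, define
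\[
F(Q,\lambda)=2\rho'\KL(Q\|P_1)+\lambda\bigl(1-\rho'\KL(Q\|P_0)\bigr).
\]
With $s=2/(2-\lambda)$, this can be rewritten as
\[
F(Q,\lambda)=\lambda+\rho'(2-\lambda)\sum_xQ(x)\log\frac{Q(x)}{P_1(x)^sP_0(x)^{1-s}} .
\]
So $F$ is continuous, convex in $Q$ and affine in $\lambda$. For $\lambda>0$, we have $\min_QF(Q,\lambda)=\lambda(1-\rho'\mathrm D_s)$. This is less than $\gamma$, because $\lambda=2(s-1)/s$ and $\rho'>\rho(\gamma)$. For $\lambda=0$, the minimum is $0<\gamma$. By compactness and the minimax theorem, there exist $Q$ and $\eta>0$ with
\[
\max\{F(Q,0),F(Q,1)\}\le\gamma-\eta .
\]
Let $\mathcal G$ be the type class in $\X^d$ of a type that converges to $Q$. Then $p_i=n^{-\rho'\KL(Q\|P_i)+o(1)}$ for $i=0,1$, and so
\[
\frac{1+np_0}{p_1^2}=n^{\max\{F(Q,0),F(Q,1)\}+o(1)}\le n^{\gamma-\eta+o(1)} .
\]
Thus~\eqref{eq:onlinecost} holds for large $n$. Since $\gamma\le1$, the same bound gives $p_0\le n^{-\eta+o(1)}p_1^2\le p_1/(8d)$ for large $n$, as the protocol requires. Hence $\limsup d^\star/\log n\le\rho'$. Letting $\rho'\downarrow\rho(\gamma)$ proves (b). \qed

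\end{document}
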